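\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\DeclareMathOperator{\ex}{E}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\KL}{KL}
\newcommand{\I}{\mathbf 1}
\newcommand{\En}{\mathcal E}
\newcommand{\pf}{\noindent{\bf Proof}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Exact Minimax Risk for the Structural Distribution Function
of a Smooth Table with Unordered Rows and Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multinomial sample of size $n$ on a $K\times K$ table whose
cell probabilities are an unknown $s$-H\"older function of arbitrary,
unobserved row and column scores in $[0,1]^d$. No ordering of the cells
is available. If $n/K\to\infty$, $n=O(K^{1+s/d})$ and $n=o(K^3)$, the
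minimax $L_1$ risk for the structural distribution function is shown to
be asymptotically equal to $\sqrt{dK\log(n/K)/(sn)}$. For the table
itself it is larger by the factor $\sqrt2$. The first bound is attained
by grouping the cells according to estimated probabilities and spreading
each group with a uniform kernel. Uniformly consistent estimation is
possible if and only if $n/K\to\infty$.
\end{abstract}

\section{The structural distribution function of a table}\label{intro}

Let $X=(X_{ij})$ be a $K\times K$ table of counts with a mult$(n,p)$
distribution, and write $M=K^2$ for the number of cells. We want to
estimate the {\em structural distribution function}
\begin{equation}
F_M(x)=\frac1M\sum_{i,j}\I_{[Mp_{ij}\le x]}
\end{equation}
under the loss $W(\hat F,F_M)=\int|\hat F-F_M|$.

Two extreme situations have been studied. In the first, the cells come
in a known order, along which their probabilities follow a continuous
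{\em parent density}. Van Es, Klaassen and Mnatsakanov (2002) prove that
grouping and kernel smoothing are consistent then, and Van Es and Kolios
(2002) obtain an algebraic rate under more smoothness. Both papers warn
that in linguistics, where the problem originates, no such order is
known. In the second situation nothing is assumed about $p$. For $n$ of
the order of $M$, plugging in the cell fractions is inconsistent; see
Khmaladze (1988) and Klaassen and Mnatsakanov (2000). The minimax risk is
then of the order $(\log M)^{-1/2}$, and uniform consistency requires
$n\log M/M\to\infty$; see Valiant and Valiant (2011) and Han, Jiao and
Weissman (2018). Likelihood methods for this case are treated by Han and
Shiragur (2020) and Ma and Yang (2025).

Here we keep the parent density and give up all knowledge of the order.
For a one-way list of cells this leaves almost nothing, since any list
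can be sorted. For a table, say of word pairs or of species by sites, it
is a real restriction, because one ordering of the rows has to serve all
columns.

Fix an integer $d\ge1$ and numbers $s>0$ and $L>1$. For a function $g$ on
$[0,1]^d\times[0,1]^d$, let $\|g\|_s$ be the maximum of the sup norms of
its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the
H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of the
highest order. Our model $\mathcal P$ consists of all probability tables
of the form
\begin{equation}\label{model}
Mp_{ij}=g(\xi_i,\zeta_j),\qquad \|g\|_s\le L,\qquad
\xi_i,\zeta_j\in[0,1]^d .
\end{equation}
The parent function $g$ and the scores $\xi_i,\zeta_j$ are unknown. The
scores need not be distinct or equally spaced. We let $K\to\infty$ and
assume
\begin{equation}\label{regime}
n/K\to\infty,\qquad n=O(K^{1+s/d}),\qquad n=o(K^3).
\end{equation}
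If $s\ge d$, this includes all sample sizes with $n/\sqrt M\to\infty$ and
$n=O(M)$. Put
\begin{equation}\label{rho}
\rho=\sqrt{\frac ds\,\frac{K\log(n/K)}{n}} .
\end{equation}
Our main result is that, under (\ref{regime}),
\begin{align}
\inf_{\hat F}\sup_{p\in\mathcal P}\ \ex\int|\hat F-F_M|
&=(1+o(1))\,\rho,\label{mainF}\\
\inf_{\hat p}\sup_{p\in\mathcal P}\ \ex\sum_{i,j}|\hat p_{ij}-p_{ij}|
&=(\sqrt2+o(1))\,\rho .\label{mainp}
\end{align}
So the rate is algebraic although no order is known. For
$n/M\to\lambda\in(0,\infty)$ and $s\ge d$, the risk (\ref{mainF}) behaves
as $M^{-1/4}\sqrt{d\log M/(2s\lambda)}$. Furthermore, at a given accuracy
the structural distribution function takes asymptotically half as many
observations as the table.

The closest earlier work concerns the analogue of (\ref{model}) for
random graphs, where $g$ is called a graphon; see Wolfe and Olhede
(2013). For $d=1$ and every $s\ge1$, Gao, Lu and Zhou (2015) show that
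the matrix of edge probabilities has minimax mean squared error of the
order $(\log K)/K$. Asymmetric and sparse versions are due to Gao, Lu, Ma
and Zhou (2016) and Klopp, Tsybakov and Verzelen (2017). These results
leave the constants undetermined. Their lower bounds do not apply to
$F_M$, which retains only the multiset of the entries. We know of no
earlier exact constant for either problem in a model like (\ref{model}).

Section \ref{example} explains the constants by an example. The
estimators are defined in Section \ref{estimators}, and Section
\ref{techniques} collects the tools. The proofs of (\ref{mainF}) and
(\ref{mainp}) are in Section \ref{risk}. Their scope is discussed in
Section \ref{discussion}.

\section{An example}\label{example}

This section is heuristic and is not used in the proofs. Give every row
and every column one of $k$ types, at random, and let $Mp_{ij}$ be $1+A$
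or $1-A$ according to an irregular pattern of signs indexed by the two
types. Smoothness allows about $k=A^{-d/s}$ types. The log likelihood
ratio of this table against the uniform one is about $nA^2/2$, while the
types have entropy $2K\log k$. One expects the pattern to stay hidden as
long as the first number is the smaller one, that is, up to
$A=\sqrt2\rho$. This suggests (\ref{mainp}).

The entropy can also be spent on perturbing only half of the cells, with
amplitude $2\rho$. If we cannot tell which parts of the table are
perturbed, then in each part we must choose between a point mass and a
two point distribution at distance $2\rho$ from it. This suggests
(\ref{mainF}).

One cannot simply test the perturbed table against the uniform one.
Repeated observations in a cell reveal the average squared perturbation
with an error of the order $K/n$, which is smaller than $\rho^2$. We
shall therefore cut the table into many blocks, each at its own level,
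and perturb a random half of them. The total amount of perturbation is
then visible, but its location is not.

\section{Estimators based on estimated groups}\label{estimators}

We use the notation
\begin{equation}\label{tuning}
D=n/K,\qquad \ell=\log D,\qquad \delta=\ell^{-1/4},\qquad
a=\ell^{1/4}D^{-1/2},
\end{equation}
and assume that $D$ is large. Note that $\rho^2=(d/s)\ell/D$, and hence
\begin{equation}\label{small}
a=o(\rho),\qquad a^2/\delta=o(\rho^2),\qquad \rho^2/\delta=o(\rho).
\end{equation}
The average over the $M$ cells is denoted by $\av$. For a matrix of any
size, $\|\cdot\|$ is the Frobenius norm divided by $K$. We write
$\KL(q,q')=\sum q_{ij}\log(q_{ij}/q'_{ij})$.

Both estimators will be described with auxiliary randomization. Since
our losses are convex, it can be removed by taking the conditional
expectation given $X$, which does not increase the risk.

\subsection{A mixture estimator of the table}\label{mixture}

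Arrange the $n$ observations in random order. Replace each of them,
independently with probability $\delta$, by a uniformly chosen cell. This
yields an i.i.d.\ sample from
\begin{equation}\label{q}
q=(1-\delta)p+\delta/M .
\end{equation}
Split it into three parts, of sizes $n_1=n_3=\lfloor\delta n\rfloor$ and
$n_2=n-2n_1$.

For positive integers $k,r$ with $kr\le K$, let $\mathcal B(k,r)$ be the
set of $K\times K$ matrices $\theta$ with $\|\theta\|\le\ell$ whose rows
lie in a union of $k$ linear subspaces of dimension $r$, and whose
columns also lie in such a union. The subspaces may depend on $\theta$.
Let $\mathcal Q(k,r)$ be the set of probability tables $q'$ such that
$Mq'$ has entries in $[\delta,\ell]$ and is within distance $a$ of a
member of $\mathcal B(k,r)$.

Given a pilot table $q^0$ and a sample of size $m$, we define a {\em
refinement} of $q^0$. For all $k,r$ and all integers $h\ge1$, consider
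\[
\{q'\in\mathcal Q(k,r):\ \|Mq'-Mq^0\|\le(2^h-1)a\},
\]
and choose in this set a smallest $12a$-net $\mathcal N_{krh}$ for the
distance $\|Mq'-Mq''\|$. Give each point of the net the weight
$K^{-2}2^{-h}/|\mathcal N_{krh}|$. The total weight is at most one, and
we normalize it to a prior. The refinement is the average of the $m+1$
posterior means based on the first $0,1,\dots,m$ observations.

Let $\tilde q$ be the refinement of the uniform table by the first part
of the sample, and let $\hat q$ be the refinement of $\tilde q$ by the
second part. The entries of $M\tilde q$ and $M\hat q$ lie in
$[\delta,\ell]$. We estimate $p$ by
\begin{equation}\label{phat}
\hat p=(\hat q-\delta/M)/(1-\delta).
\end{equation}
This estimator does not depend on $s$, $d$ or $L$.

\subsection{Grouping and a uniform kernel}

The table $\hat q$ supplies the missing order. For $b=1,2,\dots$ put
$t_b=ba$, and let group $b$ consist of the cells with
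$t_b-a<M\hat q_{ij}\le t_b$. Empty groups are discarded, so at most
$\lceil\ell/a\rceil$ remain. Let $w_b$ be the fraction of the cells in
group $b$, and let $\bar X_b$ be the number of observations from the
third part of the sample that fall in it. The mean of the $Mq_{ij}$ over
the group is estimated by $\hat\mu_b=\bar X_b/(n_3w_b)$.

The grouped cells estimator of Klaassen and Mnatsakanov (2000) would
place the mass $w_b$ at $\hat\mu_b$. We spread it over an interval
instead. With $U$ the uniform distribution function on $[-1,1]$, define
\begin{equation}\label{Fhat}
\hat G(x)=\sum_b w_b\,U\Big(\frac{x-\hat\mu_b}{\rho t_b}\Big),\qquad
\hat F(x)=\hat G\big((1-\delta)x+\delta\big).
\end{equation}
The kernel allows for variation within the groups that the data cannot
locate. The general idea that shrunken estimates must be dispersed again
to estimate a histogram of parameters appears in Louis (1984). The
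estimator $\hat F$ depends on the model only through the ratio $d/s$ in
$\rho$.

\section{Relevant techniques}\label{techniques}

\subsection{The $L_1$ distance to a uniform distribution}

Recall that $W(F,G)\le\ex|Z-Z'|$ whenever $Z\sim F$ and $Z'\sim G$. If
$F_\theta$ denotes the empirical distribution function of the entries of
a matrix $\theta$, this gives
\begin{equation}\label{L1}
W(F_\theta,F_{\theta'})\le\av|\theta-\theta'|,
\end{equation}
an inequality used throughout Van Es, Klaassen and Mnatsakanov (2002).
The next proposition is responsible for the gain of a factor $\sqrt2$
over (\ref{L1}).

\begin{prop}\label{prop:unif}
Let $Z\sim G$ have mean zero and finitely many values. For all $c>0$,
\begin{equation}\label{unif}
W\big(G,U(\cdot/c)\big)\le\frac c2+\frac{\ex Z^2}{4c}.
\end{equation}
\end{prop}

\pf By scaling we may take $c=1$. The left hand side is convex in $G$ and
the right hand side is affine. Since $G$ is a mixture of centered
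distributions on at most two points, only these need to be considered.
For $Z=0$ equality holds. By symmetry we may assume that $Z$ takes the
values $-\alpha$ and $\beta$, with $0<\alpha\le\beta$. Put
$S=\alpha+\beta$ and $t=\alpha/S=P(Z=\beta)\le1/2$.

Let $V\sim U$, and let $Z=\beta$ exactly when $V>x_0=1-2t$. Because of
$\ex(Z-V)=0$ we have
\begin{equation}\label{twopoint}
W(G,U)\le2\ex(Z-V)_+=\tfrac12(1-\alpha)_+^2+\int_{x_0}^1(\beta-x)_+dx .
\end{equation}
If $\beta\le1$, then $t\ge\alpha/2$, and the integral equals
\[
\tfrac12(\beta-x_0)_+^2\le\tfrac12\beta(1-x_0)=\alpha(1-t)
\le\alpha-\tfrac12\alpha^2 .
\]
So (\ref{twopoint}) is at most $1/2$.

If $\beta>1$, the integral equals $2t(1-t)(S-1)$, while
$\ex Z^2=t(1-t)S^2$. We have to show
\[
\tfrac12(1-\alpha)_+^2+t(1-t)\psi\le\tfrac12,\qquad
\mbox{where }\ \psi=2S-2-S^2/4\le\min(2,S).
\]
For $\alpha\ge1$ this follows from $t(1-t)\le1/4$. For $\alpha<1$, i.e.\
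for $t<1/S$, it is equivalent to $(1-t)\psi\le S-tS^2/2$. For fixed $S$
both sides are affine in $t$. The inequality holds at $t=0$, and it holds
at $t=1/S$ in view of $2-2/S\le S/2$. \eop

\subsection{Mixtures and local covering numbers}

The following bound is due to Barron (1987); see also Yang and Barron
(1999).

\begin{prop}\label{prop:mix}
Let a prior put masses $\pi_v>0$ on countably many positive probability
tables $q_v$. Let $\bar q$ be the average of the posterior means based on
the first $0,\dots,m$ observations of an i.i.d.\ sample from $q$. Then,
for every $v$,
\[
\ex\KL(q,\bar q)\le\KL(q,q_v)+\frac{\log(1/\pi_v)}{m+1}.
\]
\end{prop}

\pf By convexity and the chain rule, $(m+1)\ex\KL(q,\bar q)$ is at most
the divergence of $q^{\otimes(m+1)}$ from
$\sum_u\pi_uq_u^{\otimes(m+1)}$. Bound this mixture from below by its
$v$th term. \eop

This bound has the right leading constant. For $s>1$, however, a net of
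the whole model is too large, because the scores have to be specified
with a precision of about $a$. As in Le Cam (1973) we therefore cover
neighborhoods only. The next result shows that in a small neighborhood
the main cost is the assignment of rows and columns to their subspaces.

\begin{prop}\label{prop:cover}
Let $R\ge a$. The intersection of $\mathcal B(k,r)$ with any ball of
radius $R$ can be partitioned into $N$ sets of diameter at most $10a$,
where
\begin{equation}\label{cover}
\log N\le2K\log k+2rK\log(7R/a)+5(kr)^2\log(5\ell/a).
\end{equation}
\end{prop}

\pf We use the volume bound: a subset of a ball of radius $R$ in a normed
space of dimension $v$ contains a $\gamma$-net of at most
$(1+2R/\gamma)^v$ points.

Put $m=kr$. Each $\theta$ in the intersection has rank at most $m$. Choose
a singular value decomposition $\theta=S\Sigma V^T$, where $S$ and $V$
are $K\times m$ matrices with orthonormal columns and $\Sigma$ is
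diagonal. Write $Z=\Sigma V^T=S^T\theta$, so that $\|Z\|\le\ell$. Fix one
member $\theta_0=S_0Z_0$ of the intersection. The $m\times m$ matrix
$O=S^TS_0$ has operator norm at most one, and
\[
\|Z-OZ_0\|=\|S^T(\theta-\theta_0)\|\le2R .
\]
Moreover, there are orthogonal projections $P_1,\dots,P_k$ of rank $r$ in
$\mathbb R^m$, and labels $b(1),\dots,b(K)$, such that $P_{b(j)}$ fixes
column $j$ of $Z$.

Let $\gamma=a/\ell$. In operator norm, $O$ is within $\gamma$ of a matrix
$O'$ from a fixed list of at most $(3/\gamma)^{m^2}$. A $\gamma/2$-net of
the $m\times r$ matrices with orthonormal columns shows that each $P_b$
is within $\gamma$ of a rank $r$ projection $P_b'$ from a fixed list of
at most $(5/\gamma)^{mr}$. Altogether there are at most
$k^K(5/\gamma)^{2m^2}$ possibilities for the labels, $O'$ and the $P'_b$.

Fix one of these, and let $\Pi$ be the map that applies $P'_{b(j)}$ to
column $j$, for every $j$. Then
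\[
\|Z-\Pi Z\|\le\gamma\ell=a,\qquad
\|\Pi Z-\Pi(O'Z_0)\|\le2R+\gamma\ell\le3R .
\]
The range of $\Pi$ has dimension $rK$. Hence all matrices $Z=\Sigma V^T$
that occur are covered by
\[
k^K(5\ell/a)^{2m^2}(7R/a)^{rK}
\]
balls of radius $2a$. By transposition the same holds for the matrices
$S\Sigma$. The matrices $\Sigma$ are covered by $(3\ell/a)^m$ balls of
radius $a$. If $\theta$ and $\theta'$ are assigned to the same three
balls, then
\[
\theta-\theta'=(S\Sigma-S'\Sigma')V^T+S'(\Sigma'-\Sigma)V^T
+S'(\Sigma V^T-\Sigma'V'^T)
\]
has norm at most $4a+2a+4a$. Counting the triples of balls gives
(\ref{cover}). \eop

\subsection{Poissonization}

For the lower bounds it is convenient to have independent counts and
tables that are not exactly normalized.

\begin{prop}\label{prop:pois}
Let $0<\eta<1$. Let $\theta$ be a random positive matrix that always
satisfies $\theta/(M\av\theta)\in\mathcal P$ and
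$(1+\eta)\av\theta\ge1+\eta/2$. Given $\theta$, let the $Y_{ij}$ be
independent Poisson variables with means $(1+\eta)n\theta_{ij}/M$. If an
estimator of $F_M$ based on $X$ has risk at most $R$ at all the tables
$\theta/(M\av\theta)$, then some estimator $\check F$ based on $Y$
satisfies
\[
\ex W(\check F,F_\theta)\le R+\ex|\av\theta-1|+12/(\eta^2n).
\]
The same holds for estimators of $p$ and of $\theta$, with the losses
$\sum|\hat p_{ij}-p_{ij}|$ and $\av|\check\theta-\theta|$.
\end{prop}

\pf Put $p=\theta/(M\av\theta)$ and $N=\sum Y_{ij}$. Given $\theta$ and
$N$, the table $Y$ is mult$(N,p)$. If $N\ge n$, apply the given estimator
to $n$ of the observations, drawn without replacement. Otherwise estimate
as if the table were uniform, at a loss of at most 2. Chebyshev's
inequality gives $P(N<n)\le6/(\eta^2n)$. Finally, use (\ref{L1}) and
$\av|\theta-Mp|=|\av\theta-1|$, and remove the randomization by
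convexity. \eop

\subsection{An inequality for double sums}

We quote Theorem 3.3 of Gin\'e, Lata{\l}a and Zinn (2000).

\begin{prop}\label{prop:glz}
Let $S_1,\dots,S_K,T_1,\dots,T_K$ be independent. Let
$h_{ij}=h_{ij}(S_i,T_j)$ be bounded, with
$\ex(h_{ij}|S_i)=\ex(h_{ij}|T_j)=0$. Suppose that $|h_{ij}|\le c_1$, that
all sums $\sum_i\ex(h_{ij}^2|T_j)$ and $\sum_j\ex(h_{ij}^2|S_i)$ are at
most $c_2^2$, that $\sum_{i,j}\ex h_{ij}^2\le c_3^2$, and that
\[
\sum_{i,j}\ex h_{ij}f_i(S_i)g_j(T_j)\le c_4\quad\mbox{whenever}\quad
\sum_i\ex f_i^2(S_i)\le1,\ \ \sum_j\ex g_j^2(T_j)\le1 .
\]
Then, for an absolute constant $C$ and all $y>0$,
\[
P\Big(\Big|\sum_{i,j}h_{ij}\Big|\ge y\Big)\le C\exp\Big(-\frac1C
\min\Big\{\frac{y^2}{c_3^2},\frac y{c_4},
\Big(\frac y{c_2}\Big)^{2/3},\Big(\frac y{c_1}\Big)^{1/2}\Big\}\Big).
\]
\end{prop}

\section{The minimax risk}\label{risk}

In this section $s$, $d$ and $L$ are fixed. For a fixed $g_0\in(0,1)$ we
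let $\mathcal P_0$ be the set of $p\in\mathcal P$ with $Mp_{ij}\ge g_0$
for all cells. Note that (\ref{regime}) implies $\ell=O(\log K)$.

\subsection{Upper bounds}

\begin{thm}\label{thm:upper}
If (\ref{regime}) holds, then the estimators (\ref{phat}) and
(\ref{Fhat}) satisfy, uniformly in $p\in\mathcal P$,
\[
\ex W(\hat F,F_M)\le(1+o(1))\rho,\qquad
\ex\sum_{i,j}|\hat p_{ij}-p_{ij}|\le(\sqrt2+o(1))\rho .
\]
If no observations are replaced in Section \ref{mixture}, then
$\ex\KL(p,\hat q)\le(1+o(1))\rho^2$, uniformly in $p\in\mathcal P_0$.
\end{thm}

\pf {\em Approximation.} Divide $[0,1]^d$ into $k$ equal cubes. On each
product of two cubes, replace $(1-\delta)g+\delta$ by its Taylor
polynomial of degree $\lceil s\rceil-1$. The error is $O(k^{-s/d})$,
which is at most $a$ for some $k$ of the order $a^{-d/s}$. Evaluate this
piecewise polynomial at the points $(\xi_i,\zeta_j)$. Rows whose scores
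are in the same cube lie in the span of $r$ vectors, where $r$ is the
number of monomials of degree less than $s$ in $d$ variables. The same is
true for columns. Since $\delta\le Mq_{ij}\le L$, the table (\ref{q})
belongs to $\mathcal Q(k,r)$ for large $n$. Here $r$ is constant, and by
(\ref{tuning}) and $D=O(K^{s/d})$,
\begin{equation}\label{k}
\frac{2K\log k}{n}=(1+o(1))\rho^2,\qquad
k^2=O\big((D/\sqrt\ell)^{d/s}\big)=o(K).
\end{equation}

{\em The table.} Consider the refinement $\bar q$ of a fixed pilot $q^0$
by $m$ observations, and put $\Delta=\|Mq-Mq^0\|$. The smallest $h\ge1$
with $(2^h-1)a\ge\Delta$ satisfies $2^h\le2(1+\Delta/a)$. Every table in
the set that defines $\mathcal N_{krh}$ is, after multiplication by $M$,
within $a$ of a member of $\mathcal B(k,r)$ that lies within $2^ha$ of
$Mq^0$. So (\ref{cover}) with $R=2^ha$ bounds $\log|\mathcal N_{krh}|$.
The point $q'$ of this net nearest to $q$ has
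\[
\KL(q,q')\le\sum_{i,j}\frac{(q_{ij}-q'_{ij})^2}{q'_{ij}}
\le\frac{144a^2}\delta .
\]
By (\ref{k}), the last term of (\ref{cover}) is $o(K\ell)$, and so is
$2\log K$. Proposition \ref{prop:mix} now yields
\begin{equation}\label{refine}
\ex\KL(q,\bar q)\le\frac{144a^2}\delta+
\frac{2K\log k+(2rK+1)\log(1+\Delta/a)+o(K\ell)}{m},
\end{equation}
where the remainder does not depend on $q^0$ or $p$.

In the first refinement $\Delta\le\ell$ and $m=n_1$, so that
$\ex\KL(q,\tilde q)=O(\ell/(\delta D))$. The entries of $Mq$ and
$M\tilde q$ are at most $\ell$, which implies
\[
\|Mq-M\tilde q\|^2\le4\ell\sum_{i,j}
\big(\sqrt{q_{ij}}-\sqrt{\tilde q_{ij}}\,\big)^2\le4\ell\KL(q,\tilde q).
\]
In the second refinement we therefore have $\ex(\Delta/a)^2=O(\ell^2)$,
and by Jensen's inequality $\ex\log(1+\Delta/a)=O(\log\ell)=o(\ell)$.
Apply (\ref{refine}) conditionally on $\tilde q$, with
$m=n_2=(1-o(1))n$. In view of (\ref{small}) and (\ref{k}) we get
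\begin{equation}\label{KL}
\ex\KL(q,\hat q)\le(1+o(1))\rho^2 .
\end{equation}
Pinsker's inequality gives
$(1-\delta)\sum|\hat p_{ij}-p_{ij}|\le\sqrt{2\KL(q,\hat q)}$, and the
bound for $\hat p$ follows. A table $p\in\mathcal P_0$ belongs to
$\mathcal Q(k,r)$ itself for large $n$. Hence the same argument with
$q=p$ proves the last statement of the theorem.

{\em The structural distribution function.} Condition on $\hat q$, and
write $\theta=Mq$, $\hat\theta=M\hat q$ and
$x_{ij}=\theta_{ij}/\hat\theta_{ij}-1$. With
$\phi(x)=(1+x)\log(1+x)-x$ we have
\[
\kappa:=\KL(q,\hat q)=\av\hat\theta\,\phi(x).
\]
From $\phi''(x)=1/(1+x)$ we see that $\phi(x)\ge x^2/(2+2\delta)$ for
$x\le\delta$. By convexity, $\phi(x)\ge\delta x/4$ for $x>\delta$. Put
$e_{ij}=(\theta_{ij}-\hat\theta_{ij})\I_{[x_{ij}\le\delta]}$, and define
$z_{ij}$ on group $b$ by $\theta_{ij}=t_b+e_{ij}+z_{ij}$. Then
\begin{equation}\label{ez}
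\av(e^2/\hat\theta)\le2(1+\delta)\kappa,\qquad
\av|z|\le a+4\kappa/\delta .
\end{equation}
Let $\mu_b$, $\bar e_b$ and $\bar z_b$ be the means of $\theta$, $e$ and
$z$ over group $b$, and let $v_b$ be the variance of $e$ over the group.
On group $b$,
\[
\theta_{ij}=\hat\mu_b+(e_{ij}-\bar e_b)+(z_{ij}-\bar z_b)
+(\mu_b-\hat\mu_b).
\]
Remove the last two terms by (\ref{L1}), and apply Proposition
\ref{prop:unif} to $e_{ij}-\bar e_b$ in each group, with $c=\rho t_b$.
We obtain
\begin{equation}\label{three}
W(\hat G,F_\theta)\le\sum_bw_b|\hat\mu_b-\mu_b|+2\av|z|
+\sum_bw_b\Big(\frac{\rho t_b}2+\frac{v_b}{4\rho t_b}\Big).
\end{equation}

The count $\bar X_b$ is binomial with success probability $w_b\mu_b$. As
in the proof of Theorem 5.1 of Van Es, Klaassen and Mnatsakanov (2002),
the first sum has expectation at most
\[
\sum_b\sqrt{\frac{w_b\mu_b}{n_3}}\le\sqrt{\frac{\lceil\ell/a\rceil}{n_3}}
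=O\Big(\rho\,\frac{D^{1/4}}{K^{1/2}}\Big)=o(\rho),
\]
where we have used $n=o(K^3)$. The second term of (\ref{three}) has
expectation $o(\rho)$ by (\ref{small}), (\ref{KL}) and (\ref{ez}). On
group $b$ we have $\hat\theta_{ij}\le t_b\le\hat\theta_{ij}+a$, so
(\ref{ez}) bounds the last sum by
\[
\frac{(1+a)\rho}2+\frac{(1+\delta)\kappa}{2\rho}.
\]
By (\ref{KL}) its expectation is at most $(1+o(1))\rho$. Since
$W(\hat F,F_M)=W(\hat G,F_\theta)/(1-\delta)$, the proof is complete.
\eop

\subsection{Least favorable tables}\label{prior}

We now make the example of Section \ref{example} precise. Fix
$\eta\in(0,1/2)$ and $\nu\in\{1/2,1\}$; constants may depend on $\eta$.
Let $k$ be the largest power of two not exceeding $D^{(1-\eta)d/(2s)}$,
and let $H$ be a Hadamard matrix of order $k$. Thus $H$ has entries
$\pm1$ and operator norm $\sqrt k$. Define $J$, $n'$, $\En$ and $A>0$ by
\begin{equation}\label{par}
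J=\lceil\ell^{10}\rceil,\qquad n'=(1+\eta)n,\qquad
\En=\nu n'A^2=4(1-\eta)K\log k .
\end{equation}
Then $k=O(\sqrt K)$, and $\log k$ is of the order $\ell$. Both $1/k$ and
$A$ tend to zero faster than any power of $1/\ell$, and
\begin{equation}\label{A}
A=(1+o(1))\,\frac{1-\eta}{\sqrt{1+\eta}}\,\sqrt{\frac2\nu}\ \rho .
\end{equation}

Divide the rows into $J$ strips whose sizes differ by at most one, and do
the same with the columns. This gives blocks $b=1,\dots,J^2$, containing
fractions $w_b=(1+o(1))J^{-2}$ of the cells. Block $b$ gets the level
\[
t_b=1+3A\Big(b-\sum_cw_cc\Big).
\]
The levels tend to one uniformly, and $\sum w_bt_b=1$. Let the
$\sigma_b$ be independent Bernoulli$(\nu)$ variables. We write
$t_{ij}=t_b$ and $\sigma_{ij}=\sigma_b$ for the cells of block $b$.

Independently, draw labels $u_i,v_j\in\{1,\dots,k\}$ and signs
$\epsilon_i,\tau_j\in\{-1,1\}$, all independent and uniform, and denote
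this collection by $\omega$. Our random matrix is
\begin{equation}\label{theta}
\theta_{ij}=t_{ij}+A\sqrt{t_{ij}}\,\sigma_{ij}B_{ij},\qquad
B_{ij}=\epsilon_i\tau_jH(u_i,v_j).
\end{equation}

Let us check that $\theta/(M\av\theta)\in\mathcal P_0$ for large $n$.
The entry $\theta_{ij}$ depends on row $i$ only through its type,
consisting of strip, label and sign, and likewise for the columns. There
are $2kJ$ types. Assign to them disjoint cubes in $[0,1]^d$ with sides of
the order $(kJ)^{-1/d}$, and take the centers as scores. Let $\chi_c$ be
a fixed smooth bump function, rescaled to the cube of type $c$ and equal
to one at its center. Then
\[
g(\xi,\zeta)=1+\sum_{c,c'}\big(\theta(c,c')-1\big)
\chi_c(\xi)\chi_{c'}(\zeta)
\]
interpolates $\theta$, where $\theta(c,c')$ is the value (\ref{theta})
for the types $c$ and $c'$. Uniformly in $\sigma$ and $\omega$,
\[
\|g-1\|_s=O\big(AJ^2(kJ)^{s/d}\big)
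=O\big(\ell^{1/2}J^{2+s/d}D^{-\eta/2}\big)\to0 .
\]
So $\av\theta\to1$ uniformly, and $g/\av\theta$ eventually has norm at
most $L$ and exceeds $g_0$. Given $\sigma$, the $B_{ij}$ are centered and
uncorrelated, whence $\ex|\av\theta-1|\le A/K$. Consequently Proposition
\ref{prop:pois} applies, and its two error terms are $o(\rho)$.

Let $Y$ be the Poisson table of that proposition. Let $Q$ be the
distribution of independent Poisson counts with means $n't_{ij}/M$. For
fixed $\sigma$, the likelihood ratio of $Y$ given $\omega$, with respect
to $Q$, equals
\[
\Lambda_\omega=\prod_{i,j}(1+x_{ij})^{Y_{ij}}e^{-n't_{ij}x_{ij}/M},
\qquad x_{ij}=A\sigma_{ij}B_{ij}/\sqrt{t_{ij}} .
\]
Second moments of such likelihood ratios are used for block models by
Banks, Moore, Neeman and Netrapalli (2016). In our case the plain second
moment would lose a factor two in $\En$. We recover it by a truncation,
of the kind used for Gaussian models by Perry, Wein and Bandeira (2020)
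and Niles-Weed and Zadik (2020).

Call $\sigma$ {\em regular} if, for all sets $I$ of rows and $I'$ of
columns,
\begin{equation}\label{regular}
\Big|\sum_{i\in I,\,j\in I'}(\sigma_{ij}-\nu)\Big|\le4MJ^{-1/2}.
\end{equation}
The sum is bilinear in the fractions of the strips that $I$ and $I'$
occupy, so it suffices to check unions of strips. By Hoeffding's
inequality, $\sigma$ is irregular with probability at most
$2\cdot4^Je^{-2J}\to0$. Call $\omega$ {\em balanced} if no label is
carried by more than $2K/k$ rows or by more than $2K/k$ columns. This
fails with probability at most $2ke^{-K/(3k)}\to0$. Put
\[
\tilde\Lambda_\omega=\Lambda_\omega\,
\I_{[\omega\ \mathrm{balanced},\ \log\Lambda_\omega\le(1+1/\ell)\En/2]}.
\]
For two collections $\omega$ and $\omega'$, define the {\em overlap}
\[
\Phi=\frac1{\nu M}\sum_{i,j}\sigma_{ij}B_{ij}B'_{ij}.
\]

\begin{lem}\label{lem}
Assume (\ref{regime}), and let $\omega$ and $\omega'$ be independent.
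Uniformly over regular $\sigma$,
\begin{align}
\ex_\omega\ex_Q\tilde\Lambda_\omega&\to1,\label{l1}\\
\ex_{\omega,\omega'}\big(\I_{[\Phi>\ell^{-4}]}
\ex_Q\tilde\Lambda_\omega\tilde\Lambda_{\omega'}\big)&\to0,\label{l2}\\
\ex_{\omega,\omega'}\ex_Q\tilde\Lambda_\omega\tilde\Lambda_{\omega'}
&\le\exp(\ell^3)\quad\mbox{for large }n.\label{l3}
\end{align}
\end{lem}

\pf By (\ref{regular}) we have $\av\sigma=\nu+O(\ell^{-5})$, and hence
\begin{equation}\label{energy}
n'\av(tx^2)=(1+O(\ell^{-5}))\En,\qquad n'\av(txx')=\En\Phi .
\end{equation}
When $Y$ is generated from $\omega$, the variable $\log\Lambda_\omega$
has mean $n'\av(t\phi(x))=(1+O(\ell^{-5}))\En/2$ and variance $O(\En)$.
Since $\ell^2/\En\to0$, Chebyshev's inequality gives (\ref{l1}).

{\em Pairs with a given overlap.} For $0\le\beta\le1$, the generating
function of the Poisson distribution shows
\begin{equation}\label{beta}
\log\ex_Q(\Lambda_\omega\Lambda_{\omega'})^\beta
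=n'\av t\big\{(1+x)^\beta(1+x')^\beta-1-\beta(x+x')\big\}.
\end{equation}
For $\beta=1$ this yields
\begin{equation}\label{plain}
\ex_Q\tilde\Lambda_\omega\tilde\Lambda_{\omega'}\le e^{\En\Phi}.
\end{equation}
By a Taylor expansion and (\ref{energy}), the right hand side of
(\ref{beta}) equals $\En\{\beta(\beta-1)+\beta^2\Phi+o(1)\}$, uniformly
in $\beta$, $\omega$ and $\omega'$. The truncation gives
\[
\tilde\Lambda_\omega\tilde\Lambda_{\omega'}\le
(\Lambda_\omega\Lambda_{\omega'})^\beta e^{(1-\beta)(1+1/\ell)\En}.
\]
For $\Phi\ge0$ we choose $\beta=1/(1+\Phi)$ and find
\[
\log\ex_Q\tilde\Lambda_\omega\tilde\Lambda_{\omega'}
\le\En\{(1-\beta)^2+\beta^2\Phi+o(1)\}
=\En\Big\{\frac\Phi{1+\Phi}+o(1)\Big\}.
\]
Now $\Phi/(1+\Phi)\le\sqrt\Phi/2$, and $\Phi\le\sqrt\Phi/2$ for
$\Phi\le1/4$. Using the last display for $\Phi>1/4$ and (\ref{plain})
otherwise, we obtain, uniformly in $\Phi\ge0$,
\begin{equation}\label{gain}
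\ex_Q\tilde\Lambda_\omega\tilde\Lambda_{\omega'}\le
\exp\big\{(2-2\eta+o(1))\sqrt\Phi\,K\log k\big\}.
\end{equation}

{\em Large overlaps.} We claim that, uniformly in $y\ge\ell^{-2}$,
\begin{equation}\label{cost}
P(\Phi\ge y^2,\ \omega\mbox{ balanced})\le
\exp\big\{-(2-o(1))\,yK\log k\big\}.
\end{equation}
Call row $i$ {\em heavy} if its pair $(u_i,u'_i)$ is carried by more than
$K/(k\ell^{30})$ rows, and {\em light} otherwise. Classify the columns in
the same way. Let $\alpha_1$ and $\alpha_2$ be the fractions of heavy
rows and of heavy columns.

Let $I$ be a set of rows in one strip and $I'$ a set of columns in one
strip. Then
\[
\sum_{i\in I,\,j\in I'}B_{ij}B'_{ij}=f^T(H\otimes H)f',
\]
where $f(u,u')$ is the sum of $\epsilon_i\epsilon'_i$ over the $i\in I$
with pair $(u,u')$, and $f'$ is defined similarly from $I'$. Both vectors
have $\ell_1$ norm at most $2K/J$. If $\omega$ is balanced, their entries
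are at most $2K/k$ in absolute value. For a set of light rows or columns
this bound improves to $K/(k\ell^{30})$. The operator norm of
$H\otimes H$ is $k$. So, if $I$ or $I'$ has only light members, the sum
is at most
\[
k\cdot\frac{2K}J\Big(\frac{2K}k\cdot\frac K{k\ell^{30}}\Big)^{1/2}
=\frac{2\sqrt2\,M}{J\ell^{15}} .
\]
Summing over the $J^2$ blocks, we see that the cells in a light row or a
light column contribute $O(\ell^{-5})$ to $\Phi$. For the other cells we
use $B_{ij}B'_{ij}\le1$ and (\ref{regular}). It follows that
\[
\Phi\le\alpha_1\alpha_2+O(\ell^{-5}).
\]
Hence $\Phi\ge y^2\ge\ell^{-4}$ implies that the total number of heavy
rows and columns satisfies
\[
K(\alpha_1+\alpha_2)\ge2K\sqrt{\alpha_1\alpha_2}\ge m:=2yK(1-C/\ell),
\]
for a constant $C$.

The pairs of the heavy rows are contained in a set of
$N=\lceil k\ell^{30}\rceil$ pairs, and so are those of the heavy columns.
There are at most $k^{4N}$ choices for these two sets. For a fixed
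choice, the number of rows and columns whose pair lies in the
corresponding set is binomial with parameters $2K$ and $N/k^2$. By
Chernoff's bound, the probability in (\ref{cost}) is at most
\[
k^{4N}\Big(\frac{2eKN}{k^2m}\Big)^m
\le k^{4N}\Big(\frac{C'\ell^{32}}k\Big)^m .
\]
Since $N=o(K\ell^{-2})$ and $\log\ell=o(\log k)$, this proves
(\ref{cost}).

Put $T=K\log k$. For large $n$, the coefficient in (\ref{gain}) is at
most $2-\eta$ and the one in (\ref{cost}) is at least $2-\eta/2$.
Integration by parts then bounds the left hand side of (\ref{l2}) by
$(4/\eta)\exp(-\eta T\ell^{-2}/2)$, which tends to zero.

{\em Small overlaps.} Apply Proposition \ref{prop:glz} to
$h_{ij}=\sigma_{ij}B_{ij}B'_{ij}$, with
$S_i=(u_i,u'_i,\epsilon_i\epsilon'_i)$ and
$T_j=(v_j,v'_j,\tau_j\tau'_j)$. The signs make the conditional means
vanish. We may take $c_1=1$, $c_2=\sqrt K$ and $c_3=K$. The matrix
$H\otimes H$ has order $k^2$ and operator norm $k$, so
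\[
|\ex h_{ij}f_i(S_i)g_j(T_j)|\le k^{-1}(\ex f_i^2\,\ex g_j^2)^{1/2},
\]
and we may take $c_4=K/k$. For $0<y\le\ell^{-4}$ and large $n$ we get,
with an absolute constant $c>0$,
\begin{align*}
P(\Phi\ge y)&\le C\exp\big(-c\min\{K^2y^2,\,Kky,\,Ky^{2/3},\,Ky^{1/2}\}
\big)\\
&\le C\exp\big(c\ell^{8/3}-c\ell^{4/3}Ky\big).
\end{align*}
Since $\En=O(K\ell)$, we eventually have $c\ell^{4/3}K\ge2\En$. Therefore
\[
\ex e^{\En\Phi}\I_{[\Phi\le\ell^{-4}]}
\le1+\En\int_0^{\ell^{-4}}e^{\En y}P(\Phi\ge y)\,dy
\le1+C\exp(c\ell^{8/3}).
\]
Together with (\ref{plain}) and (\ref{l2}), this proves (\ref{l3}). \eop

\subsection{Lower bounds}

The bound (\ref{l3}) tends to infinity, in agreement with the last
paragraph of Section \ref{example}. What matters is that its logarithm is
much smaller than the number of blocks. The following theorem and Theorem
\ref{thm:upper} together give (\ref{mainF}) and (\ref{mainp}).

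\begin{thm}\label{thm:lower}
If (\ref{regime}) holds, then
\begin{align*}
\inf_{\hat F}\sup_{p\in\mathcal P_0}\ex W(\hat F,F_M)&\ge(1-o(1))\rho,\\
\inf_{\hat p}\sup_{p\in\mathcal P_0}\ex\sum_{i,j}|\hat p_{ij}-p_{ij}|
&\ge(\sqrt2-o(1))\rho,\\
\inf_{\hat p}\sup_{p\in\mathcal P_0}\ex\KL(p,\hat p)&\ge(1-o(1))\rho^2 .
\end{align*}
\end{thm}

\pf The third bound follows from the second by the inequalities of
Pinsker and Jensen. For the first two, Proposition \ref{prop:pois} shows
that it suffices to bound the Bayes risks in the Poisson model of Section
\ref{prior}.

{\em The structural distribution function.} Take $\nu=1/2$, and let
$\check F$ be an estimator based on $Y$. The functions
\[
f_b(x)=\big(A\sqrt{t_b}-|x-t_b|\big)_+
\]
have Lipschitz constant one. Their supports are disjoint for large $n$,
because the levels are $3A$ apart. By (\ref{theta}),
\[
\int f_b\,dF_\theta=w_bA\sqrt{t_b}\,(1-\sigma_b).
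\]
Let $\check\sigma_b$ be the point of $[0,1]$ nearest to
$1-\int f_b\,d\check F/(w_bA\sqrt{t_b})$. Integration by parts gives
\begin{equation}\label{assouad}
W(\check F,F_\theta)\ge\sum_b\Big|\int f_b\,d(\check F-F_\theta)\Big|
\ge(1-o(1))\frac A{J^2}\sum_b|\check\sigma_b-\sigma_b| .
\end{equation}
Let $\mathcal A$ be the set of pairs $(\sigma,Y)$ for which the last sum
is at most $(1/2-\eta)J^2$. Suppose for a moment that $Y$ is drawn from
$Q$, independently of $\sigma$. Given $Y$, the terms of the sum are then
independent, lie in $[0,1]$ and have mean $1/2$. So $\mathcal A$ has
probability at most $\exp(-2\eta^2J^2)$.

In the actual model, (\ref{l1}), the Cauchy--Schwarz inequality and
(\ref{l3}) yield
\begin{align*}
P(\mathcal A)&\le o(1)+\ex_\sigma\ex_Q\big(\I_{[\sigma\
\mathrm{regular}]}\,\I_{\mathcal A}\,\ex_\omega\tilde\Lambda_\omega\big)\\
&\le o(1)+\exp(\ell^3/2-\eta^2J^2)\to0 .
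\end{align*}
By (\ref{assouad}) and (\ref{A}), the Bayes risk is at least
\[
(1/2-\eta-o(1))A=\Big(\frac{(1-2\eta)(1-\eta)}{\sqrt{1+\eta}}-o(1)\Big)
\rho .
\]
As $\eta$ is arbitrary, the first bound follows.

{\em The table.} Take $\nu=1$, so that all $\sigma_b$ equal one. The
marginal distribution of $Y$ has density $Z=\ex_\omega\Lambda_\omega$
with respect to $Q$. In particular $P(Z\le y)\le y$ for all $y>0$. Given
$Y$, draw $\omega'$ from the posterior, independently of $\omega$. The
triple $(\omega,\omega',Y)$ has density
$\Lambda_\omega\Lambda_{\omega'}/Z$ with respect to the product of the
two priors and $Q$. The pairs $(\omega,Y)$ and $(\omega',Y)$ have the
same distribution, so by (\ref{l1}) both escape truncation with
probability tending to one. For this triple and every fixed $y>0$ we thus
have
\[
P(\Phi>\ell^{-4})\le o(1)+y+y^{-1}\ex_{\omega,\omega'}
\big(\I_{[\Phi>\ell^{-4}]}\ex_Q\tilde\Lambda_\omega
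\tilde\Lambda_{\omega'}\big),
\]
where the last expectation is the one in (\ref{l2}). Hence
$P(\Phi>\ell^{-4})\to0$. With $m_{ij}=\ex(B_{ij}|Y)$, and since
$\Phi\le1$, it follows that
\[
0\le\ex\av m^2=\ex\Phi\le\ell^{-4}+P(\Phi>\ell^{-4})\to0 .
\]
Given $Y$, the entry $\theta_{ij}$ takes two values at distance
$2A\sqrt{t_{ij}}$, with probabilities $(1\pm m_{ij})/2$. Every estimate
of it has posterior expected absolute error at least
$A\sqrt{t_{ij}}(1-|m_{ij}|)$. So the Bayes risk is at least $(1-o(1))A$.
Use (\ref{A}) and let $\eta$ tend to zero. \eop

\subsection{Consistency}

\begin{cor}
Let $K\to\infty$, and let $n=n_K$ be arbitrary. There are estimators with
$\sup_{p\in\mathcal P}\ex W(\hat F,F_M)\to0$ if and only if
$n/\sqrt M\to\infty$.
\end{cor}

\pf The minimax risk is nonincreasing in $n$, since observations can be
discarded. If $n/K\to\infty$, apply Theorem \ref{thm:upper} to
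$\min(n,\lfloor K\log K\rfloor)$ observations. Conversely, suppose that
$n/K$ is bounded along a subsequence on which the minimax risk $R_K$
tends to zero. Choose integers $D_K\to\infty$ with $D_K\le\log K$ and
$D_KR_K^2\to0$. For the sample sizes $KD_K$ the minimax risk is
eventually at most $R_K=o(\rho)$, contradicting Theorem \ref{thm:lower}.
\eop

\section{Discussion}\label{discussion}

In a two-way table, the existence of a smooth parent function is useful
even if nobody knows how to order the cells. It lowers the number of
observations needed for consistency from the order $M/\log M$ to the
order $\sqrt M$. Under (\ref{regime}) the rate of convergence does not
depend on the smoothness or on the dimension of the scores. Both appear
in the constant, through the ratio $d/s$.

The groups are chosen from the data without reference to $s$, $d$ or $L$,
and $\hat p$ attains the constant in (\ref{mainp}) simultaneously for all
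models that satisfy (\ref{regime}). By (\ref{L1}), the structural
distribution function of $\hat p$ is within a factor $\sqrt2$ of
(\ref{mainF}), with no smoothing parameter to choose. To remove this
factor we have used the value of $d/s$ in the width of the kernel. We
have not shown that this can be avoided.

Three further restrictions should be mentioned. For $s<d$, our theorems
do not give the risk at sample sizes of larger order than $K^{1+s/d}$.
Our least favorable tables have tied scores, so for the smaller model in
which the scores are permutations of a regular grid only the upper bounds
have been proved. Finally, the nets in Section \ref{mixture} are
exponentially large. The results of Luo and Gao (2024) for random graphs
suggest that the rate $\rho$ may be out of reach for polynomial time
estimators of the table. We do not know whether the structural
distribution function is easier in this respect.

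\bigskip

\noindent{\bf\Large References}

\begin{description}

\item Banks, J., Moore, C., Neeman, J. and P. Netrapalli (2016),
Information-theoretic thresholds for community detection in sparse
networks, {\em Proc. 29th Conference on Learning Theory}, 383--416.

\item Barron, A.R. (1987), Are Bayes rules consistent in information?, in
{\em Open Problems in Communication and Computation}, Springer, New York,
85--91.

\item Van Es, B., Klaassen, C.A.J. and R.M. Mnatsakanov (2002),
Estimating the structural distribution function of cell probabilities,
arXiv:math/0210425.

\item Van Es, B. and S. Kolios (2002), Estimating a structural
distribution function by grouping, arXiv:math/0203080.

\item Gao, C., Lu, Y., Ma, Z. and H.H. Zhou (2016), Optimal estimation
and completion of matrices with biclustering structures, {\em J. Mach.
Learn. Res.}, 17, paper 161.

\item Gao, C., Lu, Y. and H.H. Zhou (2015), Rate-optimal graphon
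estimation, {\em Ann. Statist.}, 43, 2624--2652.

\item Gin\'e, E., Lata{\l}a, R. and J. Zinn (2000), Exponential and
moment inequalities for $U$-statistics, in {\em High Dimensional
Probability II}, Birkh\"auser, Boston, 13--38.

\item Han, Y., Jiao, J. and T. Weissman (2018), Local moment matching: a
unified methodology for symmetric functional estimation and distribution
estimation under Wasserstein distance, arXiv:1802.08405.

\item Han, Y. and K. Shiragur (2020), On the competitive analysis and
high accuracy optimality of profile maximum likelihood,
arXiv:2004.03166.

\item Khmaladze, E.V. (1988), The statistical analysis of a large number
of rare events, Report MS-R8804, CWI, Amsterdam.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000), Consistent estimation
of the structural distribution function, {\em Scand. J. Statist.}, 27,
733--746.

\item Klopp, O., Tsybakov, A.B. and N. Verzelen (2017), Oracle
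inequalities for network models and sparse graphon estimation, {\em Ann.
Statist.}, 45, 316--354.

\item Le Cam, L. (1973), Convergence of estimates under dimensionality
restrictions, {\em Ann. Statist.}, 1, 38--53.

\item Louis, T.A. (1984), Estimating a population of parameter values
using Bayes and empirical Bayes methods, {\em J. Amer. Statist. Assoc.},
79, 393--398.

\item Luo, Y. and C. Gao (2024), Computational lower bounds for graphon
estimation via low-degree polynomials, {\em Ann. Statist.}, 52,
2318--2348.

\item Ma, Y. and P. Yang (2025), Nonparametric inference on unlabeled
histograms, arXiv:2511.05077.

\item Niles-Weed, J. and I. Zadik (2020), The all-or-nothing phenomenon
in sparse tensor PCA, {\em Advances in Neural Information Processing
Systems}, 33.

\item Perry, A., Wein, A.S. and A.S. Bandeira (2020), Statistical limits
of spiked tensor models, {\em Ann. Inst. H. Poincar\'e Probab. Statist.},
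56, 230--264.

\item Valiant, G. and P. Valiant (2011), Estimating the unseen: an
$n/\log(n)$-sample estimator for entropy and support size, shown optimal
via new CLTs, {\em Proc. 43rd ACM Symposium on Theory of Computing},
685--694.

\item Wolfe, P.J. and S.C. Olhede (2013), Nonparametric graphon
estimation, arXiv:1309.5936.

\item Yang, Y. and A.R. Barron (1999), Information-theoretic
determination of minimax rates of convergence, {\em Ann. Statist.}, 27,
1564--1599.

\end{description}

\end{document}
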